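# ON THE APPROXIMATION OF MINIMAX SOLUTIONS OF STOCHASTIC LINEAR PROGRAMS WITH INDEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**1.** Žáčková [17] reduced a minimax stochastic linear program to an ordinary linear program when the right-hand sides are independent, their means and ranges are known, and each violated constraint is charged separately. She noted that the problem becomes harder if variances are given instead of ranges. We determine how far such a reduction can go when the separate charges are replaced by arbitrary complete linear recourse.

The data depend on $n$ independent sources with known means. The distribution of each centred source is only known to lie in a fixed uniformly integrable set $\mathscr F$. A decision has *factor* $\lambda$ if its worst expected loss is, up to an additive tolerance, at most the minimax loss obtained when all deviations from the means are multiplied by $\lambda$. We define a number $\kappa(\mathscr F)$ by means of the convex order and prove the following. Algorithms may be randomized, and the impossibility statements assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

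* If $\kappa(\mathscr F)$ is finite, a sampled linear program of polynomial size attains this factor for every fixed tolerance. No smaller factor can be attained in polynomial time for every fixed tolerance. In particular, factor 1 is possible exactly when the closed convex hull of $\mathscr F$ has a greatest element in the convex order (Theorem 1).
* For a mean $\beta$, a range $[\beta',\beta'']$ and a variance bound $0<\sigma^2\le(\beta''-\beta)(\beta-\beta')$, this threshold equals $\bigl(1+\frac12\ln\frac{(\beta''-\beta)(\beta-\beta')}{\sigma^2}\bigr)^{1/2}$ (Theorem 2).
* For a mean and a variance bound alone, the factor $(\frac12\ln n+26)^{1/2}$ is attained in time polynomial in the input and the inverse tolerance. For such algorithms the coefficient $\frac12$ cannot be lowered (Theorem 3).

It is classical that a greatest element gives the worst case under independence; see Madansky [10], Ben-Tal and Hochman [1], and Nemirovski and Shapiro [13]. Theorem 1(i) applies their argument. The hardness results known to me concern very high accuracy for a known distribution [7], or moment sets without independence [3]. Li and Prokhorov [9] study a single sum of independent variables with given variances, and explain why independence obstructs the usual duality. The new results here are the matching lower bound for every $\mathscr F$ and both parts of Theorem 3.

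**2.** Let $\mathscr F$ be a non-empty set of distributions on $\mathbb R^d$ with mean zero such that
$$\lim_{T\to\infty}\ \sup_{F\in\mathscr F}\int_{|t|>T}|t|\,\mathrm dF=0 .$$
We take $\mathscr F$ convex and weakly closed, since passing to the closed convex hull does not change (1) below. Then $\mathscr F$ is compact in the Kantorovich distance $W(F,G)=\min\mathsf E|\xi-\eta|$, the minimum being over all couplings of $F$ and $G$.

A *program* consists of the following rational data:

* non-empty bounded polytopes $X$ and $\Pi$, given by linear inequalities;
* a vector $c$;
* a matrix $A(\xi)$ and a vector $b(\xi)$, both affine in $\xi=(\xi_1,\dots,\xi_n)\in(\mathbb R^d)^n$.

Its loss is
$$h(x,\xi)=r\bigl(A(\xi)x-b(\xi)\bigr)-c'x,\qquad r(y)=\max_{\pi\in\Pi}\pi'y .$$
The input also includes rationals $L_i>0$ such that $|h(x,\xi)-h(x,\eta)|\le\sum_iL_i|\xi_i-\eta_i|$ for $x\in X$. We put $L=\sum_iL_i$. For $\lambda\ge1$ set
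$$\Phi_\lambda(x)=\sup\mathsf E\,h(x,\lambda\xi), \tag{1}$$
where the supremum is over independent $\xi_1,\dots,\xi_n$ whose distributions, not necessarily equal, belong to $\mathscr F$. Since $h$ is convex in $\xi$ and $\mathsf E\xi=0$, $\Phi_\lambda$ is non-decreasing in $\lambda$.

We write $G\preceq F$ if $\int\varphi\,\mathrm dG\le\int\varphi\,\mathrm dF$ for all convex $\varphi$, and use the same sign for random vectors. By monotone convergence it suffices to test maxima of finitely many affine functions. A conditional expectation of $\eta$ is $\preceq\eta$. The order is preserved when we form vectors with independent blocks or add an independent vector [14].

Let $\lambda F$ denote the distribution of $\lambda\xi$ for $\xi\sim F$, and define
$$\kappa(\mathscr F)=\inf\{\lambda\ge1:\ \text{some }F\in\mathscr F\text{ satisfies }G\preceq\lambda F\text{ for all }G\in\mathscr F\}. \tag{2}$$
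By compactness the infimum is attained if it is finite.

**3.** If $\Pi=\{\pi:C\pi\le q\}$, then
$$r(y)=\min\{q'z:\ C'z=y,\ z\ge0\}, \tag{3}$$
so $r$ is the cost of a general complete recourse. The linear penalties of [17] are those for which $\Pi$ is a box. A minimax solution is a minimizer of $\Phi_1$ on $X$.

We call $\hat x\in X$ a *$(\lambda,\varepsilon)$-solution* if
$$\Phi_1(\hat x)\le\min_{x\in X}\Phi_\lambda(x)+\varepsilon L .$$
Measuring quality by an enlargement of the uncertainty follows Ben-Tal and Nemirovski [2]. If $h$ is positively homogeneous in $\xi$, then $\Phi_\lambda=\lambda\Phi_1$, and $\lambda$ is the usual approximation ratio. An algorithm *finds* a solution if it returns one with probability at least $2/3$.

We need the standard sampling estimate (cf. [15]).

**Lemma 1.** *Let the blocks of $\zeta$ be independent, with an explicitly listed finite rational distribution and $|\zeta_i|\le B$. Let $\mathscr Y$ be a finite list of rational vectors. There is a sample size, polynomial in the length of all these data and in $B$ and $1/\varepsilon$, with the following property. With probability at least $2/3$, the sample mean of $h(x,\zeta+y)$ is within $\varepsilon L$ of its expectation for all $x\in X$ and $y\in\mathscr Y$.*

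**Proof.** We have $|h(x,\zeta+y)-h(x,y)|\le BL$. For fixed $x,y$ and $S$ samples, Hoeffding's inequality bounds the probability of an error above $\varepsilon L/2$ by $2\exp(-S\varepsilon^2/8B^2)$. The diameter of $X$, the Lipschitz constant in $x$ and $1/L$ are at most exponential in a polynomial of the data length. Hence it suffices to take a union bound over $\mathscr Y$ and a net in $X$ whose cardinality has polynomial logarithm. ∎

**4.** We now state the general result.

**Theorem 1.** *Let $\mathscr F$ be as in Section 2, and let $\kappa=\kappa(\mathscr F)$.*

(i) *If $\kappa<\infty$, then for every fixed $\varepsilon>0$ a $(\kappa,\varepsilon)$-solution can be found in polynomial time by solving one sampled linear program.*

(ii) *If $1\le\lambda<\kappa$, there is $\varepsilon>0$ such that no polynomial-time algorithm finds $(\lambda,\varepsilon)$-solutions, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds already for programs with one decision variable and constant $A$, in which each coordinate of $\xi$ occurs in just one component of $b$.*

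(iii) *If $1\le\lambda<\kappa$, it is NP-hard to approximate $\Phi_1$ within the ratio $\lambda$, even when $X$ is a point and $h$ is non-negative and positively homogeneous in $\xi$.*

**Corollary.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then $(1,\varepsilon)$-solutions can be found in polynomial time for every fixed $\varepsilon>0$ if and only if $\mathscr F$ has a greatest element in the convex order.*

**Proof of (i).** Let $F$ attain (2), and let $\xi^*$ have independent blocks with distribution $F$. Every admissible $\xi$ satisfies $\xi\preceq\kappa\xi^*$, and $\xi^*$ is itself admissible. Therefore
$$\Phi_1(x)\le\mathsf E\,h(x,\kappa\xi^*)\le\Phi_\kappa(x).$$
Fix a finite distribution with rational atoms and dyadic masses at distance at most $\varepsilon/4$ from $\kappa F$. It depends only on $\mathscr F$ and $\varepsilon$. Using it in place of $\kappa F$ changes the middle term by at most $\varepsilon L/4$.

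Apply Lemma 1 with $\mathscr Y=\{0\}$ and tolerance $\varepsilon/4$. The sample mean is then uniformly within $\varepsilon L/2$ of the middle term, so its minimizer is a $(\kappa,\varepsilon)$-solution. By (3), the minimization is a linear program. ∎

For the other parts we need a dual description of $\kappa$. For a finitely supported distribution $\mu$ on $\mathbb R^d$ and an integrable $F$, put
$$\rho_\mu(F)=\max\{\mathsf E\,\eta'\xi:\ \eta\sim\mu,\ \xi\sim F\}.$$
A mixture of couplings is a coupling of the mixtures, so $\rho_\mu$ is concave in $F$. If the atoms of $\mu$ have norm at most $R$, then
$$|\rho_\mu(F)-\rho_\mu(G)|\le R\,W(F,G). \tag{4}$$
If $\mu$ is centred, the independent coupling shows that $\rho_\mu\ge0$. These functionals are known to characterize the convex order [16]. We prove the part of this that we use, and abbreviate $\rho_{\mu_k}$ to $\rho_k$.

**Lemma 2.** *If $1\le\lambda<\kappa(\mathscr F)$, there are centred, finitely supported $\mu_1,\dots,\mu_K$ with rational atoms and masses such that*
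$$\sum_k\max_{G\in\mathscr F}\rho_k(G)>\lambda\max_{F\in\mathscr F}\sum_k\rho_k(F). \tag{5}$$

**Proof.** Let $F\in\mathscr F$. By (2) there are $G\in\mathscr F$ and a function $\varphi(t)=\max_j(y_j't-\alpha_j)$, with finitely many distinct $y_j$, such that $\int\varphi\,\mathrm dG>\int\varphi(\lambda t)\,\mathrm dF$.

Let $j(t)$ be the first maximizing index. For $\xi\sim G$, let $\mu$ be the distribution of $y_{j(\xi)}$, and put $\bar\alpha=\mathsf E\alpha_{j(\xi)}$. Since $\lambda y_j't\le\varphi(\lambda t)+\alpha_j$ for all $j$ and $t$,
$$\lambda\rho_\mu(F)\le\int\varphi(\lambda t)\,\mathrm dF+\bar\alpha<\int\varphi\,\mathrm dG+\bar\alpha\le\rho_\mu(G).$$
Thus the open sets $\{F:\lambda\rho_\mu(F)<\max_{\mathscr F}\rho_\mu\}$ cover $\mathscr F$. Choose a finite subcover, given by $\mu_1,\dots,\mu_K$. The set
$$\{u\in\mathbb R^K:\ \text{some }F\in\mathscr F\text{ has }u_k\le\lambda\rho_k(F)\text{ for all }k\}$$
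is closed and convex, and it does not contain $(\max_{\mathscr F}\rho_k)_k$. A strictly separating vector $\nu$ is necessarily non-negative. Multiplying the atoms of $\mu_k$ by $\nu_k$ gives (5).

By uniform integrability, small changes of the atoms and masses change $\rho_k$ uniformly little on $\mathscr F$, so we may take them rational. Finally, centring $\mu_k$ does not alter $\rho_k$ on distributions with mean zero. ∎

**5.** On the left of (5) nature answers each test $\rho_k$ with a different distribution. On the right it must answer all tests with the same one. We shall construct programs for which it is NP-hard to tell these situations apart. Hidden partitions are used in a related way by Feige [5] and by Mirrokni, Schapira and Vondrák [11]. The device of imposing the constraints of a game as linear equations is used in [6].

A *projection game* consists of a bipartite multigraph without isolated vertices, a set of labels, and a partial map $\psi_e$ from labels to labels for each edge $e=(u,v)$. A labelling of the vertices satisfies $e$ if $\psi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by a labelling. The *size* $\ell$ is the larger of the number of edges and the number of labels. We use the following theorem of Dinur and Steurer [4], which builds on Moshkovitz and Raz [12].

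(DS) *For every constant $C>0$ it is NP-hard to distinguish projection games of value $1$ from those of value at most $(\log\ell)^{-C}$.*

**Lemma 3.** *Given a game of size $\ell$ and a prime $K$, one can construct in time polynomial in $\ell$ and $K$ a number $N$ with $\ell\le N\le K^2\ell^2$ and a non-empty polytope $P$, presented as a linear image of an explicit polytope. Its elements are non-negative $N\times K$ matrices $w$ with row sums $K$, and:*

(a) *if the value is $1$, some $w\in P$ has an entry equal to $K$ in every row, and each column contains $N/K$ of these entries;*

(b) *if the value is at most $\delta$, every $w\in P$ satisfies $\frac1N\sum_j\max_kw_{jk}\le1+K\sqrt\delta$.*

**Proof.** Let $D$ be the least integer with $K^{D-1}\ge\ell$. Identify the labels with distinct vectors $t\in\mathbb F_K^D$ having first coordinate 1. For $\omega$ uniform in $\mathbb F_K^D$, the scalar products $\omega\cdot t$ are uniform and pairwise independent.

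Consider all systems of probability vectors $(z_{vt})_t$, one for each vertex, such that
$$z_{vt}=\sum_{t':\,\psi_e(t')=t}z_{ut'}\qquad\text{for every edge }e=(u,v)\text{ and label }t.$$
Index the rows by pairs $j=(e,\omega)$ and the columns by $k\in\mathbb F_K$. Let $P$ consist of the matrices
$$w_{(e,\omega),k}=K\sum_{t:\ \omega\cdot t=k}z_{vt},\qquad e=(u,v).$$
If no system $z$ exists, which linear programming detects, let $P$ consist of the all-ones matrix.

A labelling satisfying every edge gives a zero-one system $z$, and (a) follows.

For (b), label the vertices independently according to $z$. The edge $(u,v)$ is satisfied with probability $\sum_tz_{vt}^2$, so the average of this sum over the edges is at most $\delta$. By pairwise independence, the average of $(w_{(e,\omega),k}-1)^2$ over $\omega$ is $(K-1)\sum_tz_{vt}^2$. Hence $\frac1N\sum_{j,k}(w_{jk}-1)^2\le K^2\delta$, and the Cauchy–Schwarz inequality gives (b). ∎

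Now suppose that we are given:

* a prime $K$ and centred finite rational distributions $\mu_1,\dots,\mu_K$, with atoms of norm at most a rational $R$;
* distributions $G_1,\dots,G_K\in\mathscr F$ and an integer $M$;
* rationals $s,\gamma>0$ and $\lambda\ge1$.

Let $\hat G_k$ be the empirical distribution of $M$ independent samples from $G_k$. Assume that
$$\max_{F\in\mathscr F}\sum_k\rho_k(F)\le s,\qquad\sum_k\mathsf E\rho_k(\hat G_k)\ge\lambda s+\gamma. \tag{6}$$
Put
$$\Gamma=1+\frac{8\lambda Ks}{\gamma},\qquad\Omega(T)=\sup\mathsf E\Bigl(\sum_k\rho_k(\hat F)-T\Bigr)^+ .$$
The supremum is over empirical distributions $\hat F$ of $M$ independent vectors with distributions in $\mathscr F$.

**Lemma 4.** *Suppose that (6) holds and that, for some $T,\delta>0$,*
$$(K+1)T\sqrt\delta+K\Omega(T)\le\frac{\gamma}{8\lambda\Gamma}. \tag{7}$$
*From a game of size $\ell\ge1/\delta$ one can construct, in time polynomial in $\ell$, $M$ and the length of the rational data above, a program with the following properties. It has the form described in Theorem 1(ii), with $n=NM$ and $L=\Gamma KR$. Each of its $(\lambda,\gamma/8L)$-solutions is greater than $\lambda s+\gamma/2$ if the value of the game is $1$, and smaller than $\lambda s+\gamma/2$ if the value is at most $\delta$.*

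**Proof.** Arrange the sources in $N$ groups $\xi_{j1},\dots,\xi_{jM}$, and let $\hat F_j$ be the empirical distribution of group $j$. With $P$ from Lemma 3, define
$$f(\xi)=\max_{w\in P}\frac1N\sum_{j,k}w_{jk}\,\rho_k(\hat F_j),$$
$$h(x,\xi)=x+\Gamma\bigl(f(\xi)-x\bigr)^+,\qquad X=[0,\lambda Ks].$$
The function $f$ is non-negative and positively homogeneous. By (4) we may take $L_i=\Gamma KR/n$.

*This is a program.* Introduce variables $p_{jkly}\ge0$, where $l\le M$ and $y$ is an atom of $\mu_k$, and vectors $\pi_{jl}$. Impose $w\in P$ and
$$\sum_yp_{jkly}=\frac{w_{jk}}M,\qquad\sum_lp_{jkly}=w_{jk}\,\mu_k(y),\qquad\pi_{jl}=\frac1N\sum_{k,y}p_{jkly}\,y .$$
Together with the auxiliary variables of $P$, this describes an explicit bounded polytope $\Pi_0$, and $f(\xi)=\max_{\Pi_0}\sum_{j,l}\pi_{jl}'\xi_{jl}$.

Homogenizing the inequalities of $\Pi_0$ gives the polytope $\Pi=\{(t,tu):0\le t\le\Gamma,\ u\in\Pi_0\}$. Let $Ax-b(\xi)$ have the entry $-x$ in the position of $t$, the entries $\xi_{jl}$ in the positions of $\pi_{jl}$, and zeros elsewhere. Then $r(Ax-b(\xi))=\Gamma(f(\xi)-x)^+$, and we take $c=-1$.

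*Upper estimates.* Let $\xi$ be admissible, and put
$$g_j=\sum_k\rho_k(\hat F_j),\qquad\bar g=\frac1N\sum_j\min(g_j,T).$$
The $g_j$ are independent and non-negative. The mean of $\hat F_j$ belongs to the convex set $\mathscr F$, so concavity and (6) give $\mathsf Eg_j\le s$. Thus $\bar g$ has mean at most $s$ and standard deviation at most $T/\sqrt N\le T\sqrt\delta$. Consequently $\mathsf E(\bar g-s)^+\le T\sqrt\delta$.

For every game, $f\le K\bar g+\frac KN\sum_j(g_j-T)^+$. By (7),
$$\mathsf E(f-Ks)^+\le\frac{\gamma}{8\lambda\Gamma}. \tag{8}$$

Suppose that the value is at most $\delta$. We have $\sum_kw_{jk}\rho_k(\hat F_j)\le g_j\max_kw_{jk}$ and $1\le\max_kw_{jk}\le K$. Hence Lemma 3(b) gives
$$f\le\bar g+TK\sqrt\delta+\frac KN\sum_j(g_j-T)^+ .$$
By (7) again,
$$\mathsf E(f-s)^+\le\frac{\gamma}{8\lambda\Gamma}. \tag{9}$$

*Lower estimate.* If the value is 1, take $w$ from Lemma 3(a). Give all sources of group $j$ the distribution $G_k$ for which $w_{jk}=K$. By (6),
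$$\mathsf Ef\ge\sum_k\mathsf E\rho_k(\hat G_k)\ge\lambda s+\gamma. \tag{10}$$

*The decision.* Let $\hat x$ be a $(\lambda,\gamma/8L)$-solution. If the value is at most $\delta$, then (9) and homogeneity give
$$\hat x\le\Phi_1(\hat x)\le\Phi_\lambda(\lambda s)+\gamma/8\le\lambda s+\gamma/4 .$$
If the value is 1, then (10) and (8) give
$$\Gamma(\lambda s+\gamma-\hat x)\le\Phi_1(\hat x)\le\Phi_\lambda(\lambda Ks)+\gamma/8\le\lambda Ks+\gamma/4 .$$
Dividing by $\Gamma$ yields $\hat x\ge\lambda s+5\gamma/8$. ∎

**Proof of Theorem 1(ii) and (iii).** By increasing $\lambda$ slightly we may assume that it is rational. Take the $\mu_k$ from Lemma 2, and append point masses at zero until $K$ is prime. Let $G_k$ maximize $\rho_k$ on $\mathscr F$. Since $\mathsf EW(\hat G_k,G_k)\to0$ as $M\to\infty$, relations (4) and (5) give constants $M,s,\gamma$ satisfying (6).

By (4) and Jensen's inequality,
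$$\Omega(T)\le\sup_{F\in\mathscr F}\int(KR|t|-T)^+\,\mathrm dF ,$$
which tends to zero as $T\to\infty$. Hence (7) holds for a constant $T$, for $\delta=1/\log\ell$, and for all large $\ell$. The tolerance $\varepsilon=\gamma/8L$ is a constant, so (ii) follows from Lemma 4 and (DS).

For (iii), use $f$ itself as the loss. By (10) and (9), its worst expectation is at least $\lambda s+\gamma$ in one case and at most $s+\gamma/8\lambda$ in the other. The ratio of these numbers exceeds $\lambda$. ∎

**6.** We next combine the information used in Sections 5 and 6 of [17]. From now on $d=1$, and $U$ is uniform on $(0,1)$. For a centred distribution $F$ put
$$\Lambda_F(p)=\int_0^pF^{-1}(1-u)\,\mathrm du .$$
For centred distributions, $G\preceq F$ is equivalent to $\Lambda_G\le\Lambda_F$ on $[0,1]$; see [14, Section 3.A].

**Theorem 2.** *Let $\beta'<\beta<\beta''$ and $0<\sigma^2\le(\beta''-\beta)(\beta-\beta')$. Let $\mathscr F$ consist of the distributions of $b-\beta$, where $\beta'\le b\le\beta''$, $\mathsf Eb=\beta$ and $\operatorname{Var}b\le\sigma^2$. Then*
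$$\kappa(\mathscr F)=\Bigl(1+\frac12\ln\frac{(\beta''-\beta)(\beta-\beta')}{\sigma^2}\Bigr)^{1/2}.$$

**Proof.** Rescale so that $\sigma=1$ and the range is $[-a_1,a_2]$, with $a_1a_2\ge1$. The range and the Cauchy–Schwarz inequality give
$$\Lambda_F(p)\le\Lambda^*(p):=\min\bigl\{a_2p,\ \sqrt{p(1-p)},\ a_1(1-p)\bigr\}.$$
For each $p\in(0,1)$, equality holds for the member of $\mathscr F$ with atoms $\Lambda^*(p)/p$ and $-\Lambda^*(p)/(1-p)$.

As $\Lambda^*$ is concave, $Z=(\Lambda^*)'(U)$ is the least upper bound of $\mathscr F$ in the convex order. This is the stop-loss maximal distribution studied by Hürlimann [8].

With $p_1=1/(1+a_2^2)$ and $p_2=a_1^2/(1+a_1^2)$ we find
$$\mathsf EZ^2=a_2^2p_1+a_1^2(1-p_2)+\int_{p_1}^{p_2}\Bigl(\frac1{4p(1-p)}-1\Bigr)\mathrm dp=1+\tfrac12\ln(a_1a_2). \tag{11}$$
The distribution of $Z/\sqrt{\mathsf EZ^2}$ belongs to $\mathscr F$, so $\kappa^2\le\mathsf EZ^2$. Conversely, if $F\in\mathscr F$ and $\lambda F$ dominates all of $\mathscr F$, then it dominates $Z$. Comparing second moments gives $\lambda^2\ge\mathsf EZ^2$. ∎

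Thus the threshold is 1 when the variance bound is implied by the range. Every effective variance bound makes it larger than 1.

**7.** Let $\mathscr V$ be the set of all distributions with mean zero and variance at most 1. By (11), $\kappa(\mathscr V)=\infty$, so no single distribution gives a finite factor in (2). Nevertheless, there is a factor that depends only on $n$.

**Theorem 3.** *Let $\mathscr F=\mathscr V$ and $n\ge2$.*

(i) *For $\lambda_n=(\frac12\ln n+26)^{1/2}$, a $(\lambda_n,\varepsilon)$-solution can be found in time polynomial in the input length and $1/\varepsilon$, by solving one sampled linear program.*

(ii) *Let $0<\theta<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm with such a running time finds $\bigl(\theta(\frac12\ln n)^{1/2},\varepsilon\bigr)$-solutions for all sufficiently large $n$.*

**Proof of (i).** Let $Z=(Z_1,\dots,Z_n)$ consist of independent copies of the variable of Section 6, with $a_1=a_2=\sqrt{2n-1}$. We take $Z$ independent of all other variables below.

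Let $T=\lceil20/\varepsilon\rceil$. Let $\mathscr W$ be the set of distributions on the integers of $[-T,T]$ with mean zero and second moment at most $6n$. With $e_i$ the unit vectors, put
$$\Psi(x)=\frac1n\sum_{i=1}^n\ \max_{G\in\mathscr W}\int\mathsf E\,h(x,Z+te_i)\,\mathrm dG(t).$$
We shall show that
$$\Phi_1(x)-\varepsilon L\le\Psi(x)\le\Phi_{\lambda_n}(x). \tag{12}$$

*Separating the tails.* Write an admissible vector as $\xi_i=F_i^{-1}(1-U_i)$, with independent uniform $U_i$. Let $E_i$ be the event that $U_i\notin[\frac1{2n},1-\frac1{2n}]$. It has probability $1/n$. Define $J_i=\xi_i$ on $E_i$, and $J_i=m_i:=\mathsf E(\xi_i\mid E_i^c)$ otherwise.

Then $\mathsf EJ_i=0$ and $\mathsf EJ_i^2\le1$. Also
$$(1-1/n)|m_i|=|\operatorname{Cov}(\xi_i,1_{E_i})|\le\sqrt{n-1}/n,$$
so $m_i^2\le1/(n-1)$.

Since $J_i$ is a non-increasing function of $U_i$, we have $\Lambda_{J_i}=\Lambda_{\xi_i}$ outside $[\frac1{2n},1-\frac1{2n}]$. On this interval, $\Lambda_{\xi_i}(p)\le\sqrt{p(1-p)}=\Lambda_{Z_i}(p)$. The sum $Z_i+J_i$ dominates both $Z_i$ and $J_i$, and therefore dominates $\xi_i$. By independence, $\xi\preceq Z+J$.

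*Moving the tails to one coordinate.* Put $\nu_i=1+n1_{E_i}$ and $\nu=\sum_i\nu_i$. Given the $U_i$, choose an index $I$ with probabilities $\nu_i/\nu$, and set $V=\nu J_I/\nu_I$. The conditional expectation of $Ve_I$ is $J$, so $J\preceq Ve_I$.

By symmetry, $I$ is uniform. Let $V_i$ have the conditional distribution of $V$ given $I=i$. Then $\mathsf EV_i=n\mathsf EJ_i=0$. Since $\mathsf E\nu_j=2$,
$$\mathsf EV_i^2=n\,\mathsf E\frac{J_i^2\nu}{\nu_i}=n\Bigl(\mathsf EJ_i^2+2(n-1)\,\mathsf E\frac{J_i^2}{\nu_i}\Bigr)\le5n .$$
Here we used $\mathsf E(J_i^2/\nu_i)\le m_i^2+1/(n+1)\le2/(n-1)$. We have obtained
$$\mathsf Eh(x,\xi)\le\frac1n\sum_i\mathsf Eh(x,Z+V_ie_i).$$

Replace $V_i$ by $V_i1_{\{|V_i|\le T/2\}}$ minus its mean. The expected absolute change is at most $20n/T\le\varepsilon n$, so the right-hand side changes by at most $\varepsilon L$. Then round to the adjacent integers at random, preserving the conditional mean. This can only increase the right-hand side, and it adds at most $1/4$ to the variance. The resulting distributions lie in $\mathscr W$, which proves the left inequality in (12).

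*Restoring independence.* Let $V_1,\dots,V_n$ now be independent, with arbitrary distributions in $\mathscr W$. Let $\eta_1,\dots,\eta_n$ be independent zero-one variables with mean $1/n$, independent of the $V_i$. Put $\alpha=\mathsf P(\eta\ne0)\ge1/2$ and $Y_i=\eta_iV_i/\alpha$.

Choose $I$ uniformly among the indices with $\eta_i=1$, or among all indices if there are none. By symmetry, $I$ is uniform and independent of the event $\{\eta\ne0\}$. Hence $\mathsf E(Y\mid I,V_I)=V_Ie_I$, and so $Z+V_Ie_I\preceq Z+Y$.

The coordinates of $Z+Y$ are independent and centred. By (11) their variances are at most $1+\frac12\ln(2n-1)+24\le\lambda_n^2$. This proves the right inequality in (12).

*The linear program.* By linear programming duality, $\min_X\Psi$ is the minimum of $\frac1n\sum_i(d_{i0}+6n\,d_{i2})$ subject to $x\in X$, $d_{i2}\ge0$ and
$$d_{i0}+d_{i1}t+d_{i2}t^2\ge\mathsf Eh(x,Z+te_i),\qquad i=1,\dots,n,\quad t=-T,\dots,T .$$
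These are majorizing parabolas as in [17, Section 6], applied after averaging over $Z$.

The quantile function of $Z_i$ is explicit, monotone and bounded by $\sqrt{2n}$. A dyadic grid of polynomial size therefore gives a finite rational distribution within distance $\varepsilon$ of that of $Z_i$. Replace the expectations by sample means from this distribution, as in Lemma 1. By (3) the result is a linear program of polynomial size.

With probability at least $2/3$, these replacements change $\Psi$ by at most $2\varepsilon L$ uniformly on $X$. By (12) the minimizer is then a $(\lambda_n,5\varepsilon)$-solution. It remains to start from $\varepsilon/5$. ∎

**8.** The lower bound follows from Lemma 4 with a growing number of tests.

**Proof of Theorem 3(ii).** Fix a rational $\tau>1$ close to 1, and then a large integer $Q$, so that
$$\theta^2\Bigl(\ln\tau+\frac1Q\Bigr)\frac{\tau+1}{2(\tau-1)}<1. \tag{13}$$
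For a game of size $\ell$ put $m=Q\lceil\log_2\ell\rceil$. For $|k|\le m$ define
$$\chi_k=\begin{cases}\tau^k&\text{if }U<1/(1+\tau^{2k}),\\-\tau^{-k}&\text{otherwise.}\end{cases}$$
Direct calculation gives $\mathsf E\chi_k=0$ and $\mathsf E\chi_k\chi_l=\tau^{-|k-l|}$.

Let $\mu_k=G_k$ be the distribution of $\chi_k$, and take $R=\tau^m$. Append point masses at zero until the number of distributions is a prime $K\le4m+2$. Put
$$s=\Bigl\lceil\Bigl((2m+1)\frac{\tau+1}{\tau-1}\Bigr)^{1/2}\Bigr\rceil,\qquad M=\bigl\lceil(2m+1)^2\tau^{2m}\bigr\rceil .$$

All $\chi_k$ are non-increasing in $U$, and $\mathsf E(\sum_k\chi_k)^2\le s^2$. The rearrangement and Cauchy–Schwarz inequalities give, for every square-integrable $F$,
$$\sum_k\rho_k(F)=\mathsf E\Bigl(F^{-1}(1-U)\sum_k\chi_k\Bigr)\le s\Bigl(\int t^2\,\mathrm dF\Bigr)^{1/2}.$$
This proves the first inequality in (6). Applied to empirical distributions, together with $(g-T)^+\le g^2/T$, it also gives $\Omega(T)\le s^2/T$.

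For $|k|\le m$ we have $\rho_k(G_k)=1$. Since $G_k$ has two atoms, $W(\hat G_k,G_k)$ equals the absolute value of the sample mean, whose expectation is at most $M^{-1/2}$. By (4),
$$\sum_k\mathsf E\rho_k(\hat G_k)\ge(2m+1)\bigl(1-\tau^mM^{-1/2}\bigr)\ge2m .$$

The number of sources is $n=NM\le K^2\ell^2M$, so $\ln n\le2m(\ln\tau+1/Q+o(1))$ as $\ell\to\infty$. Choose an integer $\lambda$ between $\theta(\frac12\ln n)^{1/2}$ and $\theta(\frac12\ln n)^{1/2}+2$. Then $(\lambda s/2m)^2$ is at most the left side of (13) plus $o(1)$. Hence, for large $\ell$, the number $\gamma=2m-\lambda s$ is at least a positive constant times $m$, and (6) holds.

Now $\Gamma=O(m)$ and $\lambda=O(\sqrt m)$, so the right side of (7) is at least a positive constant times $m^{-1/2}$. With $T=m^3$ and $\delta=(\log\ell)^{-10}$, its left side is $O(1/m)$. Thus (7) holds for large $\ell$.

The numbers $M$, $R$ and $1/\varepsilon=8L/\gamma$ are polynomial in $\ell$, as is the length of the rational data. An algorithm as in (ii) would find a $(\lambda,\varepsilon)$-solution of the program of Lemma 4, and so would solve the problem in (DS) in randomized polynomial time. ∎

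**9.** The sources may have different sets $\mathscr F$ from a fixed finite list. Theorem 1 then holds with the largest of the numbers $\kappa(\mathscr F)$, by the same proof.

The assumption of known means cannot be dropped. Let a uniformly integrable set of distributions on the line contain two members whose means differ by $\Delta>0$. Take $K=2$ in Lemma 3, and use the loss
$$\Bigl(\max_{w\in P}\frac1N\sum_j(w_{j1}-w_{j2})\xi_j\Bigr)^+ .$$
For games of value 1, its worst expectation is at least $\Delta$. For games of value at most $\delta$, it is at most $4T\sqrt\delta+2\sup_F\int(|t|-T)^+\,\mathrm dF$ for every $T>0$. Approximating the worst expectation within any constant ratio is therefore NP-hard.

All our lower bounds use polytopes $\Pi$ that are not boxes. They say nothing about the best factor for separately charged constraints that share independent sources.

### Summary

We consider minimax stochastic linear programs with complete linear recourse and $n$ independent centred sources, whose distributions lie in a fixed closed, convex, uniformly integrable set. Approximation is measured by enlargement of the deviations from the means, with an additive tolerance. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best factor attainable in randomized polynomial time for every fixed tolerance is the least enlargement of one admissible distribution that dominates all the others in the convex order (Theorem 1). This number is computed for a given mean, range and variance bound (Theorem 2). Without a range, and under the same complexity assumption, the best factor for algorithms polynomial also in the inverse tolerance is $(\frac12\ln n)^{1/2}$ to first order (Theorem 3).
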